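# The High-Accuracy Sample Complexity of Stochastic Primal-Dual Q-Learning under Independent Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the guarantees of stochastic primal-dual Q-learning (SPD Q-learning) can be improved. We consider $S\ge2$ states, $A\ge2$ actions, a discount factor $\alpha\ge0.9$, and independent samples that give every state-action pair probability at least $\zeta$. The confidence level is constant, and the accuracy $\varepsilon$ tends to zero with the other parameters fixed. With the best vanishing step-size sequence, the worst-case number of samples needed to reach pseudo duality gap $\varepsilon$ is
$$\Theta\!\left(\frac{S^2A^2}{\zeta^3(1-\alpha)^4\varepsilon^2}\right).$$
The lower bound holds for every initial point, on deterministic Markov decision processes. The same exponents of $\zeta$, $1-\alpha$ and $\varepsilon$ are tight for the dual policy. If the objective of the underlying linear program may also be rescaled, the best exponent of $1/\zeta$ for the dual policy under non-increasing, vanishing steps is exactly two. Standard Q-learning has exponent one.

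**Keywords:** Reinforcement learning (RL), Saddle point problem, Q-learning, Sample complexity, Lower bound

## 1. Introduction

A reinforcement learning (RL) agent must often learn from data produced by a behavior policy that it neither controls nor knows. The cost of such off-policy learning depends on how rarely the least visited state-action pair appears. Let $\zeta$ be a lower bound on its probability, and let $H=1/(1-\alpha)$ be the effective horizon. Q-learning (Watkins and Dayan, 1992) estimates the optimal Q-function to accuracy $\varepsilon$ with a sample size whose leading term is $\tilde O(H^4/(\zeta\varepsilon^2))$ (Li et al., 2024).

A second family of algorithms applies stochastic primal-dual iterations to the linear programming (LP) form of the Bellman equation. Chen and Wang (2016) analyzed such a method under uniform sampling. Cheng et al. (2020) and Jin and Sidford (2020) obtained sharper bounds for mirror descent methods with a generative model. The SPD Q-learning algorithm of Jeong, Lee and He (2018) allows an unknown sampling distribution and uses no importance weights. One of its multipliers instead learns the ratio between an occupancy measure and the sampling distribution, a device also used by Nachum et al. (2019). The guarantees of Jeong, Lee and He scale at least as $\zeta^{-4}$.

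*Statement of Contributions:* We ask how much of this cost comes from the analysis and how much from the algorithm. Minimax lower bounds (Azar et al., 2013) cannot settle this, since other algorithms are linear in $1/\zeta$. Li et al. (2024) proved an algorithm-specific lower bound for Q-learning, but we know of none for SPD Q-learning. With $N=SA$, the table gives the coefficient of $\varepsilon^{-2}$ in the sample size, up to absolute constants and at constant confidence.

| Error | Jeong, Lee and He (at best) | Our upper bound | Our lower bound |
|---|---|---|---|
| Pseudo duality gap | $N^4H^4\zeta^{-4}$ | $N^2H^4\zeta^{-3}$ | $N^2H^4\zeta^{-3}$ |
| Dual policy | $S^2N^4H^6\zeta^{-4}$ | $S^2N^2H^4\zeta^{-3}$ | $H^4\zeta^{-3}$ |

All results concern independent samples and the algorithm with its own projection sets and uniform averaging. The lower bounds assume $S,A\ge2$, $\alpha\ge0.9$ and sufficiently small $\varepsilon$.

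1. We prove the upper bounds for $\alpha\ge1/2$ and every number of iterations, allowing the slowly varying distributions of the original analysis (Theorem 1).
2. We prove the lower bounds for every initial point and every deterministic step-size sequence tending to zero (Theorem 2). Versions for sufficiently small steps tuned to the number of iterations are given in Theorem 3.
3. Rescaling the LP objective lowers the exponent of $1/\zeta$ for the dual policy from three to two. Under non-increasing, vanishing steps, no rescaling lowers it further (Theorem 4).

The lower bounds come from an interaction between sampling noise and projection, which inflates the multipliers of all rarely sampled actions. Large steps inflate the multiplier of a bad action faster than its reward deficit can reduce it. Small steps reduce it too slowly.

Noise-induced motion along a set of equilibria is known in other settings (Katzenberger, 1991; Li, Wang and Arora, 2022). We quantify it here with the second-moment argument for queues of Kingman (1962). In the upper bound, the step that removes a factor $H^2$ from the policy guarantee is the comparator argument of Cheng et al. (2020).

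Section 2 recalls the algorithm, and Section 3 constructs the hard instances. Section 4 states the theorems, Section 5 proves them, and Section 6 lists open questions. Two technical lemmas are proved in the appendices.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\Pi_{\mathcal K}$ is the Euclidean projection onto $\mathcal K$, $e_i$ is a basis vector, and $x_+=\max\{x,0\}$. The expectation given the first $k$ iterations is $\mathbb E_k$. The *duration* of the time interval $[j,k]$ is $\Gamma(j,k)=\sum_{j\le t<k}\gamma_t$, where $\gamma_t$ are the step sizes, and $\Gamma_T=\Gamma(0,T)$.

## 2. Preliminaries

### 2.1 Problem formulation

We consider a discounted Markov decision process (MDP) with transition matrix $P\in\mathbb R^{N\times S}$, random rewards in $[0,1]$, and mean reward vector $R\in\mathbb R^N$. A stationary randomized policy $\pi$ has value functions $V^\pi$ and $Q^\pi$. Those of an optimal policy $\pi^*$ are $V^*$ and $Q^*$.

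**Assumption 1.** The observations $(s_k,a_k,s_k',r_k)$ are independent over $k$. The pair $(s_k,a_k)$ has distribution $\tau_k\ge\zeta>0$, and $(s'_k,r_k)$ is drawn from the MDP. The matrices $M_k=\operatorname{diag}(\tau_k)$ satisfy $\|M_k^{-1}-M_{k+1}^{-1}\|_2\le\beta_0/(k+1)$.

Independence makes the stochastic gradients conditionally unbiased, as the original analysis requires. Note that $\zeta\le1/N$.

### 2.2 SPD Q-learning algorithm

The LP objective is $\eta^TV$. For a scale $\rho>0$, put
$$h=\rho/S,\qquad \eta=h\mathbf 1,\qquad \Lambda=\rho H .$$
The theorems of Jeong, Lee and He use $\rho=1$. Dividing the dual variables by $\rho$ shows that a general $\rho$ is equivalent to $\rho=1$ with primal step $\rho\gamma_k$ and dual step $\gamma_k/\rho$.

With $x=(Q,V)$ and $y=(\lambda,\mu)$, the Lagrangian is
$$L_k(x,y)=\eta^TV+\mu^TM_k(R+\alpha PV-Q)+\sum_{s,a}\lambda(s,a)\big(Q(s,a)-V(s)\big).$$
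The feasible set $\mathcal Z$ for $z=(x,y)$ is given by
$$0\le Q,V\le H,\qquad 0\le\lambda\le\Lambda,\qquad \sum_a\lambda(s,a)\ge h\ \ \forall s,\qquad 0\le\mu\le\Lambda/\zeta .$$

The initial point $z_0\in\mathcal Z$ and the steps $\gamma_k>0$ are deterministic. At iteration $k$, the algorithm observes $(s,a,s',r)$, draws an independent uniform pair $(\hat s,\hat a)$, and sets $z_{k+1}=\Pi_{\mathcal Z}(z_k-\gamma_kg_k)$, where
$$
\begin{aligned}
g_k^Q&=N\lambda_k(\hat s,\hat a)e_{\hat s\hat a}-\mu_k(s,a)e_{sa},\\
g_k^V&=\big(\rho-N\lambda_k(\hat s,\hat a)\big)e_{\hat s}+\alpha\mu_k(s,a)e_{s'},\\
g_k^\lambda&=-N\big(Q_k(\hat s,\hat a)-V_k(\hat s)\big)e_{\hat s\hat a},\\
g_k^\mu&=-\big(r+\alpha V_k(s')-Q_k(s,a)\big)e_{sa}.
\end{aligned}
$$
Write $\bar g_k=\mathbb E_kg_k$. For every $z'=(x',y')\in\mathcal Z$, we have the standard relations
$$\|z_{k+1}-z'\|^2\le\|z_k-z'\|^2-2\gamma_k\langle g_k,z_k-z'\rangle+\gamma_k^2\|g_k\|^2,\tag{1}$$
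$$\langle\bar g_k,z_k-z'\rangle=L_k(x_k,y')-L_k(x',y_k).\tag{2}$$

Let $\hat\lambda_T=\frac1T\sum_{k<T}\lambda_k$. The *dual policy* is $\hat\pi_T(a|s)\propto\hat\lambda_T(s,a)$. The two errors bounded by Jeong, Lee and He are the pseudo duality gap and the policy error,
$$D_T=\sum_{s,a}\hat\lambda_T(s,a)\big(V^*(s)-Q^*(s,a)\big),\qquad \mathcal E_T=\|V^*-V^{\hat\pi_T}\|_\infty .$$

## 3. Hard Instances for SPD Q-Learning

### 3.1 Construction

**Assumption 2** (for the lower bounds). We have $S,A\ge2$, $\alpha\ge0.9$ and $\zeta\le1/N$. The samples are independent, with a fixed distribution $\tau$. It satisfies $\tau(s,a)=\zeta$ for $s<S$, and it spreads the remaining mass evenly over the actions of state $S$.

For $\Delta\in[0,1]$ and an action $a^*$, the MDP $\mathcal I(\Delta,a^*)$ has only absorbing states. Action $a$ pays the deterministic reward $1-\Delta_a$, where $\Delta_{a^*}=0$ and $\Delta_a=\Delta$ otherwise.

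Let $\nu_k(s)=\sum_{a\ne a^*}\lambda_k(s,a)$, with time average $\hat\nu_T(s)$. Since $\sum_a\hat\lambda_T(s,a)\le A\Lambda$,
$$D_T=\Delta\sum_s\hat\nu_T(s),\qquad \mathcal E_T\ge H\Delta\max_s\frac{\hat\nu_T(s)}{A\Lambda}\ge\frac{D_T}{N\rho}.\tag{3}$$
It therefore suffices to bound $D_T$ from below.

### 3.2 The iteration at a rarely sampled state

The coordinates of each state evolve autonomously. Fix $s<S$, drop it from the notation, and put
$$U=H-V,\qquad W_a=H-Q_a,\qquad m_a=\zeta\mu_a\in[0,\Lambda],\qquad Z=U+\sum_aW_a .$$
Let $I_a$ and $\hat I_a$ indicate that the observed pair and the uniform pair, respectively, equal $(s,a)$. Their means are $\zeta$ and $1/N$. Before projection, one step reads
$$
\begin{aligned}
U&\leftarrow U+\gamma X,& X&=\textstyle\sum_a\hat I_a(\rho-N\lambda_a)+\alpha\sum_aI_a\mu_a,\\
W_a&\leftarrow W_a+\gamma Y_a,& Y_a&=N\hat I_a\lambda_a-I_a\mu_a,\\
\lambda_a&\leftarrow\lambda_a+\gamma N\hat I_a(U-W_a),\\
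\mu_a&\leftarrow\mu_a+\gamma I_a(W_a-\alpha U-\Delta_a).
\end{aligned}\tag{4}
$$
The conditional means of $X$ and $Y_a$ are $h+\alpha\sum_am_a-\sum_a\lambda_a$ and $\lambda_a-m_a$.

The vector $u=(U,W,\lambda,\mu)$ lies in a compact convex set $\mathcal K$. In these coordinates we again write $u_{k+1}=\Pi_{\mathcal K}(u_k-\gamma_kg_k)$, so that (1) applies. Define
$$\mathcal K_0=\Big\{u\in\mathcal K:\ Z=0,\ \ \lambda\le m,\ \ \sum_a\lambda_a\ge h+\alpha\sum_am_a\Big\}.$$
It contains the point $u^\dagger$ given by $Z=0$, $m_a=\Lambda$ and $\lambda_a=\Lambda-\rho/2$.

**Lemma 1.** For every $u'\in\mathcal K_0$,
$$\langle\bar g_k,u_k-u'\rangle\ge-A\Lambda\Delta,\qquad \langle\bar g_k,u_k-u^\dagger\rangle\ge\frac\rho2Z_k-A\Lambda\Delta .\tag{5}$$
Moreover, every point of $\mathcal K_0$ satisfies
$$\sum_am_a\ge\frac\Lambda S,\qquad \nu\ge h-\rho+\alpha\sum_{a\ne a^*}m_a.\tag{6}$$

*Proof.* Expanding the means in (4) gives
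$$\langle\bar g,u-u'\rangle=U\Big(\sum_a\lambda'_a-\alpha\sum_am'_a-h\Big)+\sum_aW_a(m'_a-\lambda'_a)+\sum_a\Delta_a(m_a-m'_a).$$
The coefficients of $U$ and $W_a$ are nonnegative. At $u^\dagger$ they equal $A\rho/2-h\ge\rho/2$ and $\rho/2$. This proves (5).

On $\mathcal K_0$ we have $\sum_am_a\ge h+\alpha\sum_am_a$, so $\sum_am_a\ge hH=\Lambda/S$. Also $\nu\ge h+\alpha\sum_am_a-m_{a^*}$ and $(1-\alpha)m_{a^*}\le\rho$. This proves (6). ∎

When $\Delta=0$, every point of $\mathcal K_0$ is thus a saddle point of the projected problem. Dual solutions of the LP have mass $\Lambda/S$ per state, whereas $u^\dagger$ has mass close to $A\Lambda$. The projection has created saddle points with about $N$ times too much mass.

The following heuristic guides the proof. Near $\mathcal K_0$, with $m_a$ of order $\Lambda$, the variable $U$ behaves like a queue with jumps of order $\gamma\Lambda/\zeta$ and load $1-O(1/H)$. Its mean is at least of order $\gamma\Lambda H/\zeta$. The $\lambda_a$ update makes $W_a$ equal to $U$ on average, so $m_a$ moves by about $\zeta^2\gamma(U/H-\Delta)$ per step. Whatever $\gamma$ is, the decrease is at most of order $\zeta^3\Delta^2/\Lambda$. Removing a bad action therefore takes at least of order $\Lambda^2/(\zeta^3\Delta^2)$ steps.

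## 4. Main Result

Throughout, $\varphi_T=(\zeta^3T)^{-1/2}$ and $c=10^{-5}$. We begin with the upper bound. Its condition on $\rho$ always allows $\rho=1$.

**Theorem 1.** Let Assumption 1 hold, with $\alpha\ge1/2$, $\rho\ge\sqrt{N\zeta}$ and $\gamma_k=1/\sqrt{\zeta(k+1)}$. Put $C_0=70+4\zeta\beta_0$. For every MDP, every initial point and every $T\ge1$,
$$\mathbb E D_T\le C_0N\rho^2H^2\varphi_T,\qquad \mathbb E\mathcal E_T\le C_0SN\rho H^2\varphi_T .$$

The central result is the matching lower bound.

**Theorem 2.** Let Assumption 2 hold. Fix any $\rho>0$, any initial point, and any step sizes with $\gamma_k\to0$.

(i) For every sufficiently large $T$, there is an instance $\mathcal I(\Delta,a^*)$ on which, with probability at least $2/5$,
$$D_T\ge cN\rho^2H^2\varphi_T\qquad\text{and}\qquad\mathcal E_T\ge c\rho H^2\varphi_T.\tag{7}$$

(ii) If $\sum_k\gamma_k^2=\infty$, the instances can be chosen so that (7) holds with probability tending to one, and with $\varphi_T$ replaced by $\max\{\varphi_T,(\zeta^2\Gamma_T)^{-1}\}$.

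Define the sample complexity as the least $T_0$ such that, for all $T\ge T_0$, all MDPs and all fixed distributions $\tau\ge\zeta$, the error is at most $\varepsilon$ with probability at least $2/3$. With $\rho=1$, Theorem 1 and Markov's inequality give the upper bounds in the table, and Theorem 2 gives the lower bounds.

For $\gamma_k=\gamma_0/\sqrt{k+1}$, part (ii) also shows that the gap requires $\Omega(N^2H^4\zeta^{-4}\gamma_0^{-2}\varepsilon^{-2})$ samples. So the published factor $\zeta^{-4}$ cannot be improved while $\gamma_0$ remains an absolute constant.

The next theorem lets the steps depend on $T$. It covers, for example, a constant step proportional to $T^{-1/2}$.

**Theorem 3.** Let Assumption 2 hold. There are $\bar\gamma>0$ and $T_0$, depending only on $(S,A,\alpha,\zeta,\rho)$, with the following property. For all $T\ge T_0$ and all $\gamma_0,\dots,\gamma_{T-1}\in(0,\bar\gamma]$, some instance satisfies (7) with probability at least $2/5$ in each of these cases:

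(i) the initial point is $u^\dagger$ at every state;

(ii) $S=A=2$, and the initial point is arbitrary.

Taking $\rho=\sqrt{N\zeta}$ in Theorem 1 gives a policy error of order $1/(\zeta\sqrt T)$ for fixed $S,A,\alpha$. This dependence on $\zeta$ is the best that any $\rho$ achieves.

**Theorem 4.** Let Assumption 2 hold with $S=A=2$. For every $\rho>0$, every initial point, and all non-increasing step sizes with $\gamma_k\to0$,
$$\limsup_{T\to\infty}\ \sqrt T\,\sup_{\mathrm{MDP}}\mathbb E\mathcal E_T\ \ge\ \frac{c\sqrt H}{\zeta}.$$

## 5. Convergence Analysis

We first develop the tools for the lower bounds, in the setting of Section 3.2. The letter $C$ denotes constants that depend only on $(S,A,\alpha,\zeta,\rho)$. In particular, $\|g_k\|\le C$. We call $[i,n]$ a *$(\bar\gamma,G)$-window* if $\gamma_k\le\bar\gamma$ for $i\le k<n$ and $\sum_{i\le k<n}\gamma_k^2\le G$.

The first lemma confines the iterates to a neighborhood of $\mathcal K_0$. It is in the spirit of the ODE method (Kushner and Yin, 2003).

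**Lemma 2 (Confinement).** For every $\omega>0$ there is $\ell\ge1$ such that, for every $G$, the following holds for all sufficiently small $\bar\gamma$. If $\Delta\le\bar\gamma$ and $[i,n]$ is a $(\bar\gamma,G)$-window, then with probability at least $1-\omega$,
$$\operatorname{dist}(u_k,\mathcal K_0)\le\omega\quad\text{for all }k\in[i,n]\text{ with }\Gamma(i,k)\ge\ell .$$

*Proof.* See Appendix A. ∎

To follow the motion along $\mathcal K_0$, we use the potential
$$p_a=m_a+\zeta^2\lambda_a+\frac{\zeta^2}{4A\Lambda}U^2 .$$
The second term cancels $W_a$ from the drift of $m_a$. The third converts the remaining multiple of $U$ into a variance term.

**Lemma 3 (Inflation).** There is $\omega_0>0$, depending only on $(S,A,\alpha,\zeta,\rho)$, such that the following holds. If $\operatorname{dist}(u_k,\mathcal K_0)\le\omega_0$, $\gamma_k\le\omega_0$ and $p_{a,k}\le3\Lambda/4$, then
$$\mathbb E_k[p_{a,k+1}-p_{a,k}]\ \ge\ f_k:=\frac{\zeta\gamma_k^2\|m_k\|^2}{10A\Lambda}-\zeta^2\Delta\gamma_k .$$

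*Proof.* We have $m_a\le3\Lambda/4$, $\lambda_a\le m_a+C\omega_0$ and $U\le\omega_0$. For small $\omega_0$, the unprojected values of $\mu_a$, $\lambda_a$ and $U$ are therefore below their upper limits.

By the optimality conditions, the projection of $\lambda$ adds a common nonnegative number to all coordinates and then clips them to $[0,\Lambda]$. Hence projection can only increase $\lambda_a$ and $\mu_a$, and (4) gives
$$\mathbb E_k\big[(m_a+\zeta^2\lambda_a)_{k+1}-(m_a+\zeta^2\lambda_a)_k\big]\ge\zeta^2\gamma_k(U/H-\Delta).\tag{8}$$

Next, $U_{k+1}=(U+\gamma_kX)_+$, and so
$$U_{k+1}^2\ge U^2+2\gamma_kUX+\gamma_k^2X_+^2 .$$
This is an equality when $X\ge0$, and it follows from convexity when $X<0$.

On $\mathcal K_0$, the mean of $X$ is at least $-(1-\alpha)\sum_bm_b\ge-A\rho$. Thus $\mathbb E_kX\ge-2A\rho$ for small $\omega_0$. With probability at least $1/2$, the uniform pair belongs to another state, and then $X=\alpha\sum_bI_b\mu_b$. By independence,
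$$\mathbb E_kX_+^2\ge\tfrac12\alpha^2\zeta\|\mu\|^2\ge0.4\|m\|^2/\zeta .$$
Consequently,
$$\frac{\zeta^2}{4A\Lambda}\mathbb E_k[U_{k+1}^2-U^2]\ge-\frac{\zeta^2\gamma_kU}{H}+\frac{\zeta\gamma_k^2\|m\|^2}{10A\Lambda}.$$
Adding (8) proves the lemma. ∎

The next proposition shows that the suboptimal mass becomes large and stays large.

**Proposition 1.** For every $\delta>0$ there are $\ell,G\ge1$ and $\bar\gamma\in(0,1/(\ell+1)]$ with the following property. Suppose that $\Delta\le\bar\gamma$ and
$$0\le\Delta\le\frac\Lambda{100}\max\{\varphi_T,(\zeta^2\Gamma_T)^{-1}\}.\tag{9}$$
Let $[i,n]\subseteq[0,T]$ be a $(\bar\gamma,G+1)$-window of duration at least $\ell$, and let $j$ be the first time with $\Gamma(i,j)\ge\ell$. Outside an event of probability at most $\delta$, we have $\sum_am_{a,j}\ge0.9\Lambda/S$, and each of the following conditions implies $\nu_n\ge A\Lambda/40$:

(a) $\sum_{i\le k<n}\gamma_k^2\ge G$;

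(b) $m_{a,j}\ge\Lambda/2$ for all $a$;

(c) $S=A=2$, and $m_{a,j}\ge\Lambda/5$ for the action $a\ne a^*$.

*Proof. Step 1: the total downward drift.* For every $\theta>0$, condition (9) gives
$$\sum_{k<T}\big(\zeta^2\Delta\gamma_k-\theta\zeta\Lambda\gamma_k^2\big)_+\le\min\Big\{\zeta^2\Delta\Gamma_T,\frac{\zeta^3\Delta^2T}{4\theta\Lambda}\Big\}\le\Lambda\max\Big\{10^{-2},\frac{10^{-4}}{4\theta}\Big\}.\tag{10}$$
Put $\theta_0=1/(80N^2)$. Choose $G$ so that $\theta_0\zeta\Lambda(G-1)$ exceeds the last expression in (10), taken at $\theta_0$, by at least $\Lambda$. We then choose $\omega$ small, take $\ell$ from Lemma 2, and finally choose $\bar\gamma$ small.

*Step 2: a pathwise inequality.* When $\operatorname{dist}(u_k,\mathcal K_0)\le\omega$, the updates (4) and nonexpansiveness give $|p_{a,k+1}-p_{a,k}|\le C\gamma_k(\omega+\bar\gamma)$. Sum the conditionally centered increments of $p_a$ over these times. The resulting martingale has second moment at most $C(\omega+\bar\gamma)^2(G+1)$.

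By Doob's inequality and Lemma 2, the following hold on $[j,n]$ with probability at least $1-\delta$:

- the iterates are within $\omega$ of $\mathcal K_0$;
- each of the $A$ martingales oscillates by at most $\Lambda/200$;
- each increment of each $p_a$ is at most $\Lambda/200$ in absolute value.

We work on this event. By (6), $\sum_am_{a,k}\ge0.9\Lambda/S$ throughout $[j,n]$.

Write $F(t,t')=\sum_{t\le k<t'}f_k$. For $j\le t\le t'\le n$, we claim that
$$p_{a,t'}\ge\min\Big\{p_{a,t}+F(t,t'),\ \frac{3\Lambda}4+\min_{t\le t''\le t'}F(t'',t')\Big\}-\frac\Lambda{100}.\tag{11}$$
If $p_a\le3\Lambda/4$ on $[t,t')$, this follows by summing Lemma 3 from $t$. Otherwise, sum it from the step after the last time in $[t,t')$ at which $p_a>3\Lambda/4$.

*Step 3: the multipliers become large.* Assume (a). Since $\|m_k\|^2\ge\Lambda^2/(4S^2A)$, we have $f_k\ge2\theta_0\zeta\Lambda\gamma_k^2-\zeta^2\Delta\gamma_k$. Also $\sum_{i\le k<j}\gamma_k^2\le\bar\gamma(\ell+1)\le1$. By (10) and the choice of $G$, it follows that $F(j,n)\ge\Lambda$.

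Let $t^*$ maximize $F(j,\cdot)$ on $[j,n]$. Then $F(j,t^*)\ge\Lambda$, and $F(t,t^*)\ge0$ for all $t\in[j,t^*]$. By (11), $p_{a,t^*}\ge\Lambda/2$ for every $a$.

In cases (b) and (c), take $t^*=j$. In all three cases we now have $p_{a,t^*}\ge b$ for all $a$ in a set $\mathcal B$ of at least $A/2$ actions. In (a) and (b), $\mathcal B$ contains every action and $b=\Lambda/2$. In (c), it contains the suboptimal action and $b=\Lambda/5$.

*Step 4: they stay large.* We show by induction that $p_{a,t}\ge3b/4$ for $a\in\mathcal B$ and $t\in[t^*,n]$. Since $p_a\le(1+\zeta^2)m_a+C\omega$ and $\zeta\le1/4$, this inequality implies $m_{a,t}\ge5b/8\ge\Lambda/8$.

Suppose that it holds on $[t^*,t)$. Then $\|m_k\|^2\ge A\Lambda^2/128$ there. Inequality (10) with $\theta=1/1280$ gives $F(t'',t)\ge-0.032\Lambda$ for all $t''\in[t^*,t]$. By (11), $p_{a,t}\ge b-0.042\Lambda\ge3b/4$, which completes the induction.

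Finally, apply (6) with $\alpha\ge0.9$ and $\rho\le\Lambda/10$. In cases (a) and (b),
$$\nu_n\ge\big(0.28(A-1)-0.1\big)\Lambda-C\omega .$$
In case (c), $h=\rho/2$, so $\nu_n\ge(0.9/8-0.05)\Lambda-C\omega$. Both bounds exceed $A\Lambda/40$ for small $\omega$. ∎

It remains to treat steps that are too small to inflate the multipliers. Such steps also fail to detect $\Delta$.

**Lemma 4 (Small steps).** Let $u_k^0$ be the run with $\Delta=0$, using the same samples and initial point. Then
$$\big(\mathbb E\|u_k-u_k^0\|^2\big)^{1/2}\le\Delta\Gamma_k\exp\Big(C\sum_{t<k}\gamma_t^2\Big).\tag{12}$$
Moreover, for all $K,G>0$ there is $\omega>0$ with the following property. Put $n=\lceil T/2\rceil$. If $T\ge1/\omega$, $\Gamma_n\le\omega\sqrt T$ and $\sum_{k<n}\gamma_k^2\le G$, then some instance has $D_T\ge K/\sqrt T$ with probability at least $2/5$.

*Proof.* By (4), $g_k$ is an affine function of $u_k$. Its linear part $J_k$ is bounded, independent of the past, and free of $\Delta$, and $\mathbb EJ_k$ is skew-symmetric. Hence $\mathbb E\|v-\gamma_kJ_kv\|^2\le(1+C\gamma_k^2)\|v\|^2$ for every fixed $v$. The constant parts of the two runs differ by at most $\Delta$.

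In each step, the left side of (12) is therefore multiplied by at most $1+C\gamma_k^2$ and increased by at most $\gamma_k\Delta$. This proves (12).

In the run with $\Delta=0$, one of the first two actions has total mass $\sum_{k<n}\lambda^0_{a,k}$ no larger than the other's with probability at least $1/2$. Call it $a^*$. On this event, the constraint $\sum_a\lambda_a\ge h$ gives $\frac1T\sum_{k<n}\nu_k^0\ge h/4$.

Take $\Delta=8K/(h\sqrt T)$, which is at most one for small $\omega$. By (12), $\mathbb E|\nu_k-\nu_k^0|\le CK\omega e^{CG}$ for $k<n$. For small $\omega$, Markov's inequality gives $\hat\nu_T\ge h/8$ with probability at least $2/5$. Now apply (3). ∎

### 5.1 Proof of Theorem 1

Here the MDP is arbitrary. Put $B=N\Lambda^2\zeta^{-3/2}\sqrt T$. The hypotheses give $N\le1/\zeta$ and $NH^2\le\Lambda^2/\zeta$. Hence the diameter $d$ of $\mathcal Z$ satisfies $d^2\le4N\Lambda^2/\zeta^2$.

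*Reduction.* Let $\lambda^*$ be the discounted occupancy measure of $\pi^*$ started from $\eta$, so that $\|\lambda^*\|_1=\Lambda$. The point $y_k^*=(\lambda^*,M_k^{-1}\lambda^*)$ is feasible, and $L_k(x,y_k^*)=\eta^TV^*$ for every $x$. For a policy $\pi$, put $z_k^\pi=(Q^\pi,V^\pi,y_k^*)$. By (2),
$$\psi_k(\pi):=\langle\bar g_k,z_k-z_k^\pi\rangle=\eta^T(V^*-V^\pi)+\sum_{s,a}\lambda_k(s,a)\big(V^\pi(s)-Q^\pi(s,a)\big).$$
The time average of $\psi_k(\pi^*)$ is $D_T$. That of $\psi_k(\hat\pi_T)$ is $\eta^T(V^*-V^{\hat\pi_T})\ge h\mathcal E_T$, as in Cheng et al. (2020). It suffices to prove $\mathbb E\max_\pi\sum_{k<T}\psi_k(\pi)\le C_0B$.

Let $k_0=\lfloor36\rho^2/\zeta^3\rfloor$. Since $\psi_k\le2N\Lambda H$, the terms with $k<k_0$ contribute at most $2N\Lambda H\sqrt{k_0T}\le12B$. We may assume $T>k_0$. All sums below run over $k_0\le k<T$, where $\gamma_k\le\zeta/(6\rho)$.

*Second moments.* Put $q_k=\mathbb E\|g_k\|^2$ and $w_k=\mathbb E\|M_k\mu_k\|_1$. The definition of $g_k$ gives
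$$\|g_k\|^2\le2N^2\Lambda^2+2\rho^2+(N^2+1)H^2+3\mu_k(s_k,a_k)^2 .$$
Using $\mu_k\le\Lambda/\zeta$, we obtain
$$q_k\le\frac{3\Lambda}\zeta(2N\Lambda+w_k).\tag{13}$$

The constraints alone allow $w_k$ to be as large as $\Lambda/\zeta$, but its average is only of order $N\Lambda$. To see this, take $z'$ with $Q'=H$, $V'=0$, $\lambda'=h/A$ and $\mu'=0$ in every coordinate. Then $L_k(x,y')\ge0$, and since $R-H\le-H/2$,
$$L_k(x',y)\le N\Lambda H-\tfrac H2\|M_k\mu\|_1 .$$
Let $\phi_k=\mathbb E\|z_k-z'\|^2$. Relations (1), (2) and (13) give
$$\phi_{k+1}\le\phi_k-\gamma_k(Hw_k-2N\Lambda H)+\gamma_k\tfrac H2(2N\Lambda+w_k).$$
Equivalently, $\gamma_kw_k\le6N\Lambda\gamma_k+2(\phi_k-\phi_{k+1})/H$.

We have $\sum\gamma_k\le2\sqrt{T/\zeta}$, and $T>k_0$ implies $2d^2/H\le2N\Lambda\sqrt{T/\zeta}$. Therefore $\sum\gamma_kw_k\le14N\Lambda\sqrt{T/\zeta}$, and (13) yields
$$\sum\gamma_kq_k\le54B.\tag{14}$$

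*Summation.* We have $\|z_{k+1}^\pi-z_k^\pi\|\le\Lambda\beta_0/(k+1)$. Dividing (1) by $2\gamma_k$ and summing gives, for every $\pi$,
$$\sum\langle g_k,z_k-z_k^\pi\rangle\le\frac{d^2}{2\gamma_{T-1}}+\frac12\sum\gamma_k\|g_k\|^2+\sum\frac{d\Lambda\beta_0}{(k+1)\gamma_k}.$$
The last sum is at most $4\zeta\beta_0B$.

The sum $\sum\langle\bar g_k-g_k,z_k-z_k^{\pi^*}\rangle$ has mean zero, and $z_k^{\pi^*}-z_k^\pi$ does not depend on $k$. Hence
$$\mathbb E\max_\pi\sum\langle\bar g_k-g_k,z_k-z_k^\pi\rangle\le d\Big(\sum q_k\Big)^{1/2}\le\frac{d^2}{2\gamma_{T-1}}+\frac12\sum\gamma_kq_k .$$
Since $d^2/\gamma_{T-1}\le4B$, inequality (14) bounds the total by $(12+4+54+4\zeta\beta_0)B=C_0B$. ∎

### 5.2 Proof of Theorem 2

If $\sum_k\gamma_k^2<\infty$, then $\Gamma_T=o(\sqrt T)$ by the Cauchy–Schwarz inequality. Part (i) then follows from Lemma 4 and (3). It remains to prove (ii), which implies (i) when $\sum_k\gamma_k^2=\infty$.

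Consider the pairs $(n,s)$ with $\lceil T/2\rceil\le n<T$ and $s<S$. For $T\ge3$ there are at least $TS/6$ of them. Call a pair *good* if $\nu_n(s)\ge A\Lambda/40$. If at least half of the pairs are good, then (3) gives
$$D_T\ge\Delta N\Lambda/480.\tag{15}$$

Take $a^*=1$, and let $\Delta$ equal the right side of (9). It tends to zero because $\Gamma_T\to\infty$. Fix $\delta>0$ and take $\ell,G,\bar\gamma$ from Proposition 1.

For each $n$, let $i$ be the largest index with $\sum_{i\le k<n}\gamma_k^2\ge G$. As $T\to\infty$, this index tends to infinity uniformly in $n$. For large $T$, the interval $[i,n]$ is thus a $(\bar\gamma,G+1)$-window of duration at least $G/\bar\gamma\ge\ell$.

By case (a), each pair is good with probability at least $1-\delta$. By Markov's inequality, (15) holds with probability at least $1-2\delta$. Since $\delta$ is arbitrary and $1/48000>c$, the claim follows from (3). ∎

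### 5.3 Proof of Theorem 3

Apply Proposition 1 with $\delta=1/100$. If $\Gamma_{\lceil T/2\rceil}<\ell$, Lemma 4 proves the claim for large $T$.

Otherwise, let $j\le\lceil T/2\rceil$ be the first time with $\Gamma_j\ge\ell$, and put $\Delta=\Lambda\varphi_T/100$. Fix $n$ with $\lceil T/2\rceil\le n<T$. If $\sum_{k<n}\gamma_k^2\ge G$, case (a) applies to a window ending at $n$. If not, $[0,n]$ is itself a window. So it suffices to arrange (b) or (c) at time $j$.

(i) By (1) and (5), $\mathbb E\|u_j-u^\dagger\|^2\le C(\ell+1)(\Delta+\bar\gamma)$. After decreasing $\bar\gamma$, condition (b) holds with probability at least $1-\delta$ for large $T$. Each pair is then good with probability at least $1-2\delta$. Hence (15) holds with probability at least $1-4\delta$.

(ii) Apply Proposition 1 to the run with $\Delta=0$ on $[0,j]$. With probability at least $1-\delta$, it has $m^0_{1,j}+m^0_{2,j}\ge0.45\Lambda$. So some fixed action $a$ has $m^0_{a,j}\ge0.225\Lambda$ with probability at least $(1-\delta)/2$. Let $a^*$ be the other action.

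By (12), condition (c) holds with probability at least $1/2-\delta$ for large $T$. The probability that (c) holds while fewer than half of the pairs are good is at most $2\delta$. Thus (15) holds with probability at least $1/2-3\delta>2/5$. ∎

### 5.4 Proof of Theorem 4

Theorem 2 shows that the rare state needs large steps. The next lemma shows that reward noise at the frequent state needs small ones.

**Lemma 5 (Noise floor).** In the setting of Theorem 4, suppose that $v_T:=\sum_{k<T}\gamma_k^2\to\infty$. Consider the MDP with absorbing states in which action 1 pays $1/2$ and action 2 pays a Bernoulli$(1/4)$ reward. Then
$$\sum_{k<T}\gamma_k\,\mathbb E\lambda_k(2,2)\ge\Big(\frac1{256H}-o(1)\Big)v_T .$$

*Proof.* See Appendix B. ∎

If $\sum_k\gamma_k^2<\infty$, Lemma 4 holds for every $K$, so the limit superior is infinite by (3). Assume therefore that $v_T\to\infty$, and let $K$ be any finite number above the limit superior. Theorem 2(ii) gives, for large $T$,
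$$\frac K{\sqrt T}\ge\frac{c\rho H^2}{2\zeta^2\Gamma_T}.$$
On the MDP of Lemma 5, $\mathcal E_T\ge\frac H4\cdot\frac{\hat\lambda_T(2,2)}{2\Lambda}$. Hence, for large $T$,
$$\sum_{k<T}\mathbb E\lambda_k(2,2)\le8\rho K\sqrt T\le\frac{16K^2\zeta^2}{cH^2}\,\Gamma_T .$$
Because the steps are non-increasing, summation by parts gives
$$\sum_{k<T}\gamma_k\,\mathbb E\lambda_k(2,2)\le\frac{16K^2\zeta^2}{cH^2}\,v_T+O(1).$$
Comparison with Lemma 5 yields $K^2\ge cH/(4096\zeta^2)\ge c^2H/\zeta^2$. ∎

## 6. Conclusion

Under independent sampling, at constant confidence and high accuracy, the published duality gap bound of order $N^4H^4\zeta^{-4}\varepsilon^{-2}$ can be improved by the factor $N^2/\zeta$. For $S,A\ge2$ and $\alpha\ge0.9$, no vanishing step-size sequence improves it further. Several questions remain open.

1. **Other projection sets.** The hard instances have $V^*$ on the boundary of the prescribed box. Our proof does not cover a modified algorithm with a larger box.
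2. **Moderate accuracy.** We have not quantified how large $T$ must be in the lower bounds.
3. **Policy error.** Its exact dependence on $S$ and $A$ is unknown. The primal policy and Markovian sampling are not treated here.

## Appendix A. Proof of Lemma 2

Fix $\ell\ge2$ and $G$. In this appendix, $o(1)$ denotes a quantity tending to zero in probability as $\bar\gamma\to0$. The convergence is uniform over windows, over initial points, and over all times within a window.

*Noise.* Let $\xi_t$ be martingale differences with $|\xi_t|\le C$. We claim that $\sum_t\gamma_t\xi_t=o(1)$, simultaneously over all subintervals of $[i,n]$ of duration at most $\ell+1$.

Cut the window into blocks of duration in $[1,2]$, with the last one possibly shorter. Each block has $v:=\sum\gamma_t^2\le2\bar\gamma$. By the maximal Azuma inequality, some partial sum in the block exceeds $x>0$ in absolute value with probability at most
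$$2e^{-x^2/(Cv)}\le Cx^{-4}v^2\le Cx^{-4}\bar\gamma v .$$
The sum of these probabilities over all blocks is at most $Cx^{-4}\bar\gamma G\to0$. Each subinterval in question meets at most $\ell+3$ blocks, which proves the claim.

We apply the claim to the coordinates of $g_t-\bar g_t$, and to its inner products with $u_t-u^\dagger$ and with $u_t-\Pi_{\mathcal K_0}u_t$.

*A recent visit near $\mathcal K_0$.* Let $\Gamma(i,k)\ge\ell$, and choose $j\ge i$ with $\Gamma(j,k)\in[\ell,\ell+1]$. Summing (1) with comparator $u^\dagger$ and using (5) gives
$$\sum_{j\le t<k}\gamma_tZ_t\le C+o(1).$$
The interval $[j,k]$ contains $\lfloor\ell/2\rfloor$ consecutive subintervals of duration in $[1,2]$. On one of them, say $[j_1,j_2]$, we have $\sum\gamma_tZ_t\le C/\ell+o(1)$.

Step $t$ changes $Z$ by at most $C\gamma_t$, and $Z\le C$. So if $Z$ takes the value $x$ in $[j_1,j_2]$, it is at least $x/2$ for a duration of at least $x/C-\bar\gamma$ within that interval. Consequently,
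$$\max_{j_1\le t\le j_2}Z_t\le C/\sqrt\ell+o(1).$$
By (4), $\lambda$ and $m$ move by at most $C/\ell+o(1)$ on this interval.

For large $\ell$, with probability tending to one, the upper limits on $U$ and $W_a$ are inactive there. Then $U_{t+1}\ge U_t+\gamma_tX_t$ and $W_{a,t+1}\ge W_{a,t}+\gamma_tY_{a,t}$. Summing over the interval shows that, at time $j_1$,
$$h+\alpha\sum_am_a-\sum_a\lambda_a\le\frac C{\sqrt\ell}+o(1),\qquad\lambda_a-m_a\le\frac C{\sqrt\ell}+o(1).$$
Thus $u_{j_1}$ violates each constraint defining $\mathcal K_0$ by at most $C/\sqrt\ell+o(1)$. By compactness of $\mathcal K$, we can choose $\ell$, independently of $G$, so that $\operatorname{dist}(u_{j_1},\mathcal K_0)\le\omega/2$ with probability tending to one.

*No escape.* Apply (1) and (5) with comparator $\Pi_{\mathcal K_0}u_t$, and sum over $j_1\le t<k$. This gives
$$\operatorname{dist}(u_k,\mathcal K_0)^2\le\frac{\omega^2}4+C(\ell+1)(\Delta+\bar\gamma)+o(1).$$
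All estimates hold simultaneously in $k$, so the lemma follows. ∎

## Appendix B. Proof of Lemma 5

We work at state 2, where each action has probability $\tau_0=1/2-\zeta\ge1/4$. The Lagrangian of this state is
$$L=hV+\tau_0\mu_1\big(\tfrac12+\alpha V-Q_1\big)+\tau_0\mu_2\big(\tfrac14+\alpha V-Q_2\big)+\sum_a\lambda_a(Q_a-V).$$

*Weighted averages.* Multiply (1) by $\gamma_k$, take expectations, and sum. Since the steps are non-increasing and tend to zero,
$$\sum_{k<T}\gamma_k^2\,\mathbb E\big[L(x_k,y')-L(x',y_k)\big]\le C\gamma_0+C\sum_{k<T}\gamma_k^3=o(v_T).$$
Every limit point $(\bar x,\bar y)$ of $v_T^{-1}\sum_{k<T}\gamma_k^2\,\mathbb Ez_k$ therefore satisfies $L(\bar x,y')\le L(x',\bar y)$ for all feasible $(x',y')$.

Define $x^*$ by $V=Q_1=H/2$ and $Q_2=H/2-1/8$. Define $y^*$ by $\lambda_1=\tau_0\mu_1=\Lambda/2$ and $\lambda_2=\mu_2=0$. Then
$$L(x,y^*)=\frac{hH}2,\qquad L(x^*,y)=\frac{hH}2-\frac{\lambda_2+\tau_0\mu_2}8 .$$
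It follows that $\bar\lambda_2=\bar\mu_2=0$, and that $y^*$ maximizes $L(\bar x,\cdot)$.

At $y^*$, the coordinates $\lambda_1$ and $\mu_1$ can move in both directions, and $\lambda_2$ can increase. Hence $\bar Q_1=\bar V=H/2$ and $\bar Q_2\le\bar V$. Put $\chi_k=1+\alpha V_k-Q_{2,k}$, whose value at every limit point is at least $1/2$. By Jensen's inequality,
$$\sum_{k<T}\gamma_k^2\,\mathbb E[\lambda_{2,k}+\mu_{2,k}]=o(v_T),\qquad\sum_{k<T}\gamma_k^2\,\mathbb E(\chi_k)_+^2\ge\big(\tfrac14-o(1)\big)v_T.\tag{16}$$

*Noise raises $\mu_2$.* Let $W_k=H-Q_{2,k}$, so that $W_k\ge(\chi_k)_+$. With conditional probability at least $1/16$, the algorithm observes action 2 at this state with reward one. For large $k$, this gives $\mu_{2,k+1}\ge\gamma_k(\chi_k)_+$, while $W_{k+1}\ge W_k-C\gamma_k$ always holds. Thus
$$\mathbb E[W_{k+1}\mu_{2,k+1}]\ge\frac{\gamma_k}{16}\mathbb E(\chi_k)_+^2-C\gamma_k^2 .$$
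Since $\sum_k\gamma_k(\gamma_k-\gamma_{k+1})\le\gamma_0^2$, relation (16) yields
$$\sum_{k<T}\gamma_k\,\mathbb E[W_k\mu_{2,k}]\ge\big(\tfrac1{64}-o(1)\big)v_T.\tag{17}$$

*The multiplier $\lambda_2$ must balance it.* The update of $Q_2$ gives
$$\mathbb E_kW_{k+1}^2\le W_k^2+2\gamma_kW_k(\lambda_{2,k}-\tau_0\mu_{2,k})+C\gamma_k^2(\lambda_{2,k}+\mu_{2,k}).$$
Summing and using $W_k\le H$, (16) and (17), we obtain
$$H\sum_{k<T}\gamma_k\,\mathbb E\lambda_{2,k}\ge\tau_0\sum_{k<T}\gamma_k\,\mathbb E[W_k\mu_{2,k}]-o(v_T)\ge\big(\tfrac1{256}-o(1)\big)v_T .$$
This proves the lemma. ∎

## References

- M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- Y. Chen and M. Wang. Stochastic primal-dual methods and sample complexity of reinforcement learning. arXiv:1612.02516, 2016.
- C.-A. Cheng, R. Tachet des Combes, B. Boots, and G. Gordon. A reduction from reinforcement learning to no-regret online learning. *AISTATS*, 2020. arXiv:1911.05873.
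- N. Jeong, D. Lee, and N. He. Stochastic primal-dual Q-learning. arXiv:1810.08298. First version by D. Lee and N. He, 2018.
- Y. Jin and A. Sidford. Efficiently solving MDPs with stochastic mirror descent. *ICML*, 2020. arXiv:2008.12776.
- G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Annals of Probability*, 1991.
- J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 1962.
- H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.
- G. Li, C. Cai, Y. Chen, Y. Wei, and Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 2024. arXiv:2102.06548.
- Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.
- O. Nachum, B. Dai, I. Kostrikov, Y. Chow, L. Li, and D. Schuurmans. AlgaeDICE: Policy gradient from arbitrary experience. arXiv:1912.02074, 2019.
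- C. J. C. H. Watkins and P. Dayan. Q-learning. *Machine Learning*, 1992.
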